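\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecY}{\mathbf{Y}}
\newcommand{\hatS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\trunc}[1]{\lfloor #1 \rfloor}

\begin{document}

\title[Strong approximation for large covariance matrices]{A short proof of the strong approximation for variance-covariance matrices of high-dimensional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steland and von Sachs approximated bilinear forms of the sample variance-covariance matrix of a high-dimensional linear time series by Brownian motions, almost surely and with a polynomial rate, allowing for long memory. Their proof combines a martingale approximation, estimates of conditional variances and an invariance principle for dependent variables. We give a short proof from one elementary $L_2$ inequality and Skorokhod's embedding of independent variables. It also bounds the constant of the approximation uniformly in the sample size, which they had conjectured to be possible. The relation that defines their asymptotic variance parameter is shown to be necessary and sufficient for the theorem. When it fails, the approximation still holds after a deterministic change of time.\\
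Keywords: Brownian motion, Change-points, Long memory, Sample covariance matrix, Skorokhod embedding, Strong approximation.
\end{abstract}

\maketitle

\section{Introduction}

Many procedures for a vector time series of large dimension use its sample variance-covariance matrix $\hatS_n$ only through bilinear forms $\vecv_n'\hatS_n\vecw_n$. The risk of a portfolio and the variance of a sparse principal component are examples. The main result of \citet[Theorem~4.1]{SvS17} approximates the centered partial sums of such a form by a Brownian motion, with almost sure error $O(t^{1/2-\lambda})$. The weighting vectors are $\ell_1$-bounded and the dimension is arbitrary. The coordinates are linear processes whose coefficients decay with an exponent larger than $3/4$, and the innovations are independent with bounded moments of order $4+\delta$.

The original proof follows \citet{Kou95}, who treated two scalar series. Several summability estimates for the coefficients lead to a martingale approximation. The conditional means and variances of the partial sums are then estimated in $L_1$, and finally the invariance principle of \citet{Phi86} for dependent variables supplies the Brownian motion. The extensions in \citet{SvS18} and \citet{Ste20} also rest on martingale approximations. Gaussian couplings with explicit constants were obtained by \citet{MS23} and applied to bilinear forms by \citet{MS22}, and \citet{GL26} prove a nearly optimal almost sure approximation for nonstationary series. These three papers work with summable dependence measures, which excludes the long memory case. \citet{ZKW26} do cover all decay exponents above $3/4$, by martingale approximation, $m$-dependent approximation and triadic blocks. Their result is of a different kind: it bounds a Kolmogorov distance for the largest entry of $\hatS_n-E\hatS_n$ under Gaussian innovations.

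The proof given here cuts the time axis into short adjacent blocks and restarts the series at the beginning of each block. The block sums are then independent and can be embedded in a Brownian motion. A single $L_2$ inequality, proved in one line, controls the cost of restarting and also identifies the variance. No conditional expectation is computed and no limit theorem for dependent variables is used. Because the blocks are short, their higher moments can be bounded by the triangle inequality.

The ingredients have a long history. The expansion of a product of linear processes is that of \citet{PS92} and \citet{Kou95}. Almost sure approximation by Skorokhod embedding goes back to Strassen, see \citet{Str67}, and was combined with blocking by \citet{PhSt75}. Discarding remote innovations to gain independence is standard, see \citet{LL09}, \citet{BHS11} and \citet{MS23}. The dyadic maximal argument is due to Rademacher and Menshov; compare \citet{Wu07}. What we add is the observation that inequality (\ref{Key}) below lets these classical devices handle the whole model, including long memory.

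Section~\ref{Forms} defines the statistics. Section~\ref{Framework} describes the model and states the two estimates we need. Section~\ref{Asymptotics} contains the theorem and two complements, and Section~\ref{Applications} records what they imply for inference. All proofs are in the appendix. Equation numbers quoted from \citet{SvS17} refer to its arXiv version.

\section{Bilinear forms of high-dimensional time series}
\label{Forms}

For each $n$ let $\vecY_{ni}=(Y_{ni}^{(1)},\dots,Y_{ni}^{(d_n)})'$, $i\ge1$, be centered random vectors of dimension $d_n$, and put $\hatS_n=n^{-1}\sum_{i\le n}\vecY_{ni}\vecY_{ni}'$. Consider nonrandom weighting vectors $\vecv_n,\vecw_n\in\R^{d_n}$ with
\begin{equation}
\label{L1}
 \sup_n\|\vecv_n\|_{\ell_1}<\infty,\qquad \sup_n\|\vecw_n\|_{\ell_1}<\infty .
\end{equation}
We study the partial sums
\[
 D_{nt}=\sum_{1\le i\le t}\xi_{ni},\quad t\ge0,\qquad
 \xi_{ni}=\vecv_n'\big(\vecY_{ni}\vecY_{ni}'-E\vecY_{ni}\vecY_{ni}'\big)\vecw_n ,
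\]
together with their rescaled and tied-down versions
\[
 \calD_n(t)=n^{-1/2}D_{n,nt},\qquad
 \calD_n^0(t)=\calD_n(t)-\frac{\trunc{nt}}{n}\calD_n(1),\qquad t\in[0,1].
\]
In particular, $\calD_n(1)=\sqrt n\,\vecv_n'(\hatS_n-E\hatS_n)\vecw_n$.

\section{The linear process framework}
\label{Framework}

\subsection{Setting and assumptions}

The model is that of \citet{SvS17}. The innovations $\epsilon_k$, $k\in\Z$, are independent and centered, but need not be identically distributed. They satisfy
\begin{equation}
\label{Mom}
 \sup_kE|\epsilon_k|^{4+\delta}<\infty
\end{equation}
for some $\delta>0$, and we take $\delta\le4$ without loss of generality. Write $\sigma_k^2=E\epsilon_k^2$ and $\gamma_k=E\epsilon_k^4$. The coordinates are
\begin{equation}
\label{Model}
 Y_{ni}^{(\nu)}=\sum_{j=0}^\infty c_{nj}^{(\nu)}\epsilon_{i-j},\qquad i\ge1,\quad 1\le\nu\le d_n .
\end{equation}

\medskip\noindent
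\textbf{Assumption (A)} There are $\theta\in(0,1/2)$ and $A<\infty$ such that $|c_{nj}^{(\nu)}|^2\le A(j\vee1)^{-3/2-\theta}$ for all $n$, $\nu$ and $j$.
\medskip

Conditions (\ref{L1}), (\ref{Mom}), (\ref{Model}) and (A) are in force throughout. We write $\|\cdot\|_p$ for the $L_p$ norm. The notation $x\ll y$ means $x\le cy$, where $c$ depends only on $\theta$, $\delta$, $A$ and the suprema in (\ref{L1}) and (\ref{Mom}). In particular, $c$ does not depend on $n$ or $d_n$, and we often drop the index $n$.

\subsection{Two preparatory estimates}

The projections $\vecv_n'\vecY_{ni}$ and $\vecw_n'\vecY_{ni}$ are scalar linear processes with coefficients $a_j=\sum_\nu v_{n\nu}c_{nj}^{(\nu)}$ and $b_j=\sum_\nu w_{n\nu}c_{nj}^{(\nu)}$. By (\ref{L1}) and (A), $|a_j|+|b_j|\ll(1+j)^{-3/4-\theta/2}$. For $l,j\ge0$ and $s\in\Z$ put
\[
 f_{l,j}=\begin{cases}a_jb_j,&l=0,\\ a_jb_{j+l}+a_{j+l}b_j,&l\ge1,\end{cases}
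 \qquad\quad
 \eta_{l,s}=\epsilon_s\epsilon_{s-l}-E\epsilon_s\epsilon_{s-l}.
\]
Since the innovations are independent and centered, the $\eta_{l,s}$ are pairwise orthogonal, and $\|\eta_{l,s}\|_{2+\delta/2}\ll1$ by (\ref{Mom}). Moreover,
\[
 (1+l+j)^{\theta/2}|f_{l,j}|\ll(1+j)^{-3/4-\theta/2}(1+l+j)^{-3/4}
 \le(1+j)^{-1-\theta/4}(1+l)^{-1/2-\theta/4}.
\]
This gives the only property of the coefficients that we shall use:
\begin{equation}
\label{Sum}
 \sum_{l\ge0}\Big(\sum_{j\ge0}(1+l+j)^{\theta/2}|f_{l,j}|\Big)^2\ll1 .
\end{equation}

Keep only the $h$ most recent innovations $\epsilon_{i-h+1},\dots,\epsilon_i$ in both projections, and call their centered product $\xi_i^{[h]}$. Multiplying out, and then letting $h\to\infty$, we obtain
\begin{equation}
\label{Exp}
 \xi_i^{[h]}=\sum_{l+j<h}f_{l,j}\eta_{l,i-j},\qquad
 \xi_i=\sum_{l,j\ge0}f_{l,j}\eta_{l,i-j}.
\end{equation}
The passage to the limit is justified because $\xi_i^{[h]}\to\xi_i$ in $L_1$, while the orthogonal series converges in $L_2$ by (\ref{Sum}).

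To describe the variance of $D_k$, let $F_l=\sum_{j\ge0}f_{l,j}$ and $M_k=\sum_{s=1}^k\sum_{l=0}^{s-1}F_l\eta_{l,s}$. By orthogonality,
\begin{equation}
\label{DefV}
 V_{nk}:=EM_k^2=F_0^2\sum_{s=1}^k(\gamma_s-\sigma_s^4)
 +\sum_{s=1}^k\sum_{l=1}^{s-1}F_l^2\sigma_s^2\sigma_{s-l}^2 .
\end{equation}
Thus $V_{n0}=0$ and $0\le V_{nk}-V_{n,k-1}\ll1$. For real $t\ge0$ we set $V_{nt}=V_{n,\trunc t}$.

\begin{lemma}
\label{Lem}
For every finite set $J\subset\N$ and all integers $h_i\ge1$,
\begin{equation}
\label{Trunc}
 \Big\|\sum_{i\in J}\big(\xi_i-\xi_i^{[h_i]}\big)\Big\|_2^2\ll\sum_{i\in J}h_i^{-\theta}.
\end{equation}
Furthermore,
\begin{equation}
\label{DM}
 \|D_k-M_k\|_2^2\ll k^{1-\theta},\qquad k\ge1 .
\end{equation}
\end{lemma}

The \emph{asymptotic variance parameter} is the number $\alpha_n^2$, with $\alpha_n\ge0$, determined by
\begin{equation}
\label{Alpha}
 |V_{nk}-\alpha_n^2k|\le L_nk^{1-\kappa},\qquad k\ge1,
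\end{equation}
for some $\kappa\in(0,1]$ and $L_n<\infty$. This is the defining relation (3.22) of \citet{SvS17}, where $F_l$ is denoted by $\widetilde f_{l,0}^{(n)}$. There it is stated with $\kappa=\theta$, a constant independent of $n$, and for every shift of the time origin. It is printed without the absolute value, which is needed for it to determine $\alpha_n$.

\begin{remark}
\label{Rem}
If $\sigma_k^2=\sigma^2$ and $\gamma_k=\gamma$ for all $k$, then (\ref{Alpha}) holds with $\kappa=\theta$, $L_n\ll1$ and $\alpha_n^2=(\gamma-\sigma^4)F_0^2+\sigma^4\sum_{l\ge1}F_l^2$. Indeed, by (\ref{Sum}),
\[
 0\le\alpha_n^2k-V_{nk}=\sigma^4\sum_{l\ge1}\min(k,l)F_l^2
 \le\sigma^4k^{1-\theta}\sum_{l\ge1}l^\theta F_l^2\ll k^{1-\theta}.
\]
For general innovations the existence of $\alpha_n$ is a hypothesis, although it is listed among the conclusions of Lemma~3.1 of \citet{SvS17}. For example, take $d_n=1$, $\vecv_n=\vecw_n=1$ and $Y_{nk}^{(1)}=\epsilon_k\sim\mathcal N(0,\sigma_k^2)$, where $\sigma_k^2=2$ if $k\ge1$ and $\trunc{\log_2k}$ is odd, and $\sigma_k^2=1$ otherwise. Then $V_{nk}/k=2k^{-1}\sum_{s=1}^k\sigma_s^4$ has no limit. Theorem~\ref{Clock} shows that assuming (\ref{Alpha}) loses nothing: the strong approximation is false whenever (\ref{Alpha}) fails.
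\end{remark}

\section{Asymptotics}
\label{Asymptotics}

For a standard Brownian motion $B_n$ on $[0,\infty)$ put $\overline B_n(t)=n^{-1/2}B_n(nt)$ and $B_n^0(t)=\overline B_n(t)-t\overline B_n(1)$, $t\in[0,1]$. As in \citet{SvS17}, the aim is a positive exponent, and we make no attempt to optimize it. Let
\[
 \lambda_0=\frac{\theta\delta}{210(4+\delta)} .
\]
The following is Theorem~4.1 of that paper, with an explicit exponent and a moment bound for the constant.

\begin{theorem}
\label{Main}
Let $\alpha_n$ be given by (\ref{Alpha}) and put $\lambda=\min(\lambda_0,\kappa/10)$. For each $n$ there are, on an extension of the probability space, a standard Brownian motion $B_n$ and an integrable random variable $C_n\ge0$ such that, almost surely,
\begin{equation}
\label{SA}
 |D_{nt}-\alpha_nB_n(t)|\le C_nt^{1/2-\lambda}\qquad\text{for all }t>0,
\end{equation}
and
\begin{equation}
\label{SAb}
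 \Big|D_{nk}-\frac knD_{nn}-\alpha_n\Big[B_n(k)-\frac knB_n(n)\Big]\Big|
 \le2C_nk^{1/2-\lambda}\qquad\text{for all }k\le n .
\end{equation}
Consequently,
\begin{align}
\label{SAc}
 \sup_{t\in[0,1]}\big|\calD_n(t)-\alpha_n\overline B_n(\trunc{nt}/n)\big|&\le C_nn^{-\lambda},\\
\label{SAd}
 \sup_{t\in[0,1]}\big|\calD_n^0(t)-\alpha_nB_n^0(\trunc{nt}/n)\big|
 =\max_{k\le n}\big|\calD_n^0(k/n)-\alpha_nB_n^0(k/n)\big|&\le2C_nn^{-\lambda},
\end{align}
and these errors tend to zero almost surely if $C_nn^{-\lambda}$ does. Moreover, if $\sup_nL_n<\infty$, then $\sup_nEC_n<\infty$.
\end{theorem}

As usual in almost sure approximations, the constant $C_n$ depends on the sample point. This is unavoidable if $\alpha_n>0$, since at $t=1/2$ the left side of (\ref{SA}) is $\alpha_n|B_n(1/2)|$.

\citet{SvS17} impose $C_nn^{-\lambda}\to0$ as a condition and conjecture that one constant serves for all $n$. In their theorem the process $D_{n\cdot}$ is replaced by an equivalent version separately for each $n$. In that sense the conjecture follows from the moment bound.

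\begin{corollary}
\label{Cor}
If $\sup_nL_n<\infty$, then versions of the pairs $(D_{n\cdot},B_n)$, $n\ge1$, can be defined on one probability space so that (\ref{SA})--(\ref{SAd}) hold with a single finite random variable $C$ in place of $C_n$. The errors in (\ref{SAc}) and (\ref{SAd}) are then $O(n^{-\lambda})$ almost surely.
\end{corollary}

The corollary preserves the law of each pair, but not the joint law for different $n$. For the original array, Theorem~\ref{Main} gives the rate $O(n^{-\lambda})$ in $L_1$.

The next result explains the role of (\ref{Alpha}). It is not needed for Theorem~\ref{Main}.

\begin{theorem}
\label{Clock}
Do not assume (\ref{Alpha}).
\begin{itemize}
\item[(i)] On an extension of the probability space there are standard Brownian motions $W_n$ and random variables $C_n\ge0$ with $\sup_nEC_n<\infty$ such that, almost surely,
\[
 |D_{nt}-W_n(V_{nt})|\le C_nt^{1/2-\lambda_0}\qquad\text{for all }t>0 .
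\]
\item[(ii)] Suppose that a version of $D_{n\cdot}$ satisfies (\ref{SA}) with some $\alpha_n\ge0$, some $\lambda>0$, a standard Brownian motion $B_n$ and an almost surely finite $C_n$. Then (\ref{Alpha}) holds for this $\alpha_n$ with $\kappa=\min(\lambda,\lambda_0)/3$.
\end{itemize}
\end{theorem}

Skorokhod's embedding is one-dimensional, and we do not treat the joint approximation of several forms in Theorem~4.2 of \citet{SvS17}.

\section{Applications}
\label{Applications}

Suppose that $\sigma_k^2$ and $\gamma_k$ are constant and that $\inf_n\alpha_n>0$. By Remark~\ref{Rem} and Theorem~\ref{Main}, the errors in (\ref{SAc}) and (\ref{SAd}) tend to zero in $L_1$. Hence, with $B^0$ a Brownian bridge,
\[
 \alpha_n^{-1}\sqrt n\,\vecv_n'(\hatS_n-E\hatS_n)\vecw_n\stackrel d\to\mathcal N(0,1),\qquad
 \alpha_n^{-1}\max_{k\le n}|\calD_n^0(k/n)|\stackrel d\to\sup_{t\in[0,1]}|B^0(t)| .
\]
These limits underlie the inference on portfolio risk and the change-point test in Section~5 of \citet{SvS17}. They hold for any growth of $d_n$, and no condition on $C_n$ has to be checked.

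\appendix
\section{Proofs}

We use four textbook facts, in which $1<p\le2$ and $c_p$ depends only on $p$.

\begin{itemize}
\item[(F1)] \emph{Transfer} \citep[Theorem~6.10]{Kal02}. Let $X,Y$ be random elements of Polish spaces and let $X'\stackrel d=X$. After adjoining an independent uniform variable to the space carrying $X'$, there is $Y'$ with $(X',Y')\stackrel d=(X,Y)$.
\item[(F2)] \emph{Skorokhod embedding} (\citealp[Chapter~7]{Sko65}; for the moment bound see \citealp[Appendix~I]{HH80}). Let $U_1,U_2,\ldots\in L_{2p}$ be independent and centered. There are a standard Brownian motion $W$ and independent $\tau_m\ge0$ with
\[
 U_1+\dots+U_m=W(\tau_1+\dots+\tau_m),\qquad
 E\tau_m=EU_m^2,\qquad\|\tau_m\|_p\le c_p\|U_m\|_{2p}^2 .
\]
By (F1), they can be defined on an extension of the space carrying the $U_m$.
\item[(F3)] \emph{The inequalities of Doob and \citet{vBE65}.} Independent centered variables $Z_m$ satisfy $E\max_{m\le r}|Z_1+\dots+Z_m|^p\le c_p\sum_{m\le r}E|Z_m|^p$.
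\item[(F4)] \emph{H\"older continuity} \citep[Theorem~I.2.1]{RY99}. For $0<\lambda<1/2$, the H\"older seminorm of order $1/2-\lambda$ of Brownian motion on $[0,1]$ has finite moments of all orders.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{Lem}]
Suppose that, for each $l$ and $j$, $\Delta_{l,j}$ is a sum of at most $G(1+l+j)^\theta$ terms $\pm\eta_{l,s}$ with distinct $s$. Then $\|\Delta_{l,j}\|_2^2\ll G(1+l+j)^\theta$. Orthogonality in $l$, the triangle inequality in $j$ and (\ref{Sum}) give
\begin{equation}
\label{Key}
 \Big\|\sum_{l,j}f_{l,j}\Delta_{l,j}\Big\|_2^2
 \le\sum_l\Big(\sum_j|f_{l,j}|\,\|\Delta_{l,j}\|_2\Big)^2\ll G .
\end{equation}
By (\ref{Exp}), both assertions are of this form. For (\ref{Trunc}), $\Delta_{l,j}$ is the sum of $\eta_{l,i-j}$ over those $i\in J$ with $h_i\le l+j$. There are at most $(l+j)^\theta\sum_{i\in J}h_i^{-\theta}$ such $i$. For (\ref{DM}),
\[
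 \Delta_{l,j}=\sum_{-j<s\le k-j}\eta_{l,s}-\sum_{l<s\le k}\eta_{l,s},
\]
and at most $2\min(k,l+j)\le2k^{1-\theta}(l+j)^\theta$ terms remain after cancellation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
Fix $n$ and put $\phi(t)=\alpha_n^2t$. In this proof the implied constants may also depend on $\kappa$ and on an upper bound for $L_n$. Since $\alpha_n^2=\lim_kV_k/k\ll1$ and $10\lambda\le\kappa$, (\ref{Alpha}) gives
\begin{equation}
\label{Phi}
 0\le\phi(t)\ll t\quad(t>0),\qquad|\phi(t)-V_t|\ll t^{1-10\lambda}\quad(t\ge1).
\end{equation}
Let $p=1+\delta/4$ and define $\rho$ by $1/p=1-7\rho$. Then $10\lambda\le10\lambda_0=\rho\theta/3$. The letter $N$ runs through $2,4,8,\dots$.

\medskip\noindent
\emph{Step 1: independent blocks.}
For each $q\ge0$ cut the integers of $[2^q,2^{q+1})$ into intervals of length $2^{\trunc{\rho q}}$. Number all these blocks from left to right as $I_1,I_2,\dots$. The block containing $i$ has length between $i^\rho/4$ and $i^\rho$, and the integers of $[1,N)$ form a union of fewer than $N$ blocks. Let $h_i\ge1$ be the position of $i$ within its block, and put
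\[
 U_m=\sum_{i\in I_m}\xi_i^{[h_i]},\qquad
 U_m^*=\sum_{i\in I_m}\big|\xi_i^{[h_i]}\big|,\qquad
 S_t=\sum_{m:\,I_m\subset[1,t]}U_m .
\]
The $U_m$ are centered. They are independent, because $U_m$ involves only the $\epsilon_s$ with $s\in I_m$. By (\ref{Exp}), $\xi_i^{[h]}$ has at most $h^2$ terms, each bounded in $L_{2p}$. Hence
\begin{equation}
\label{Crude}
 \|U_m\|_{2p}\le\|U_m^*\|_{2p}\ll|I_m|^3\le N^{3\rho}\qquad\text{if }I_m\subset[1,N).
\end{equation}

Write $R(J)=\sum_{i\in J}(\xi_i-\xi_i^{[h_i]})$. Then $D_t-S_t$ is $R([1,t])$ plus a sum of the $\xi_i^{[h_i]}$ over part of one block. Let $\mathcal J_q$ be the family of integer intervals $(u2^q,(u+1)2^q]$, $u=0,1,\dots$, contained in $[1,N)$. For $t<N$, the binary expansion of $\trunc t$ splits $\{1,\dots,\trunc t\}$ into disjoint intervals, at most one from each $\mathcal J_q$. Therefore
\[
 \sup_{t<N}|D_t-S_t|\le\sum_{0\le q<\log_2N}\Big(\sum_{J\in\mathcal J_q}R(J)^2\Big)^{1/2}
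 +\Big(\sum_{I_m\subset[1,N)}(U_m^*)^{2p}\Big)^{1/(2p)} .
\]
The average of $h_i^{-\theta}$ over $I_m$ is at most $2|I_m|^{-\theta}$, so (\ref{Trunc}) yields, for each $q$,
\[
 \sum_{J\in\mathcal J_q}ER(J)^2\ll\sum_{i<N}h_i^{-\theta}\ll\sum_{i<N}i^{-\rho\theta}\ll N^{1-\rho\theta}.
\]
Using (\ref{Crude}) and $1/(2p)+3\rho=(1-\rho)/2$, we conclude that
\begin{equation}
\label{Step1}
 \Big\|\sup_{t<N}|D_t-S_t|\Big\|_2\ll N^{(1-\rho\theta)/2}\log N+N^{(1-\rho)/2}\ll N^{1/2-10\lambda}.
\end{equation}

\medskip\noindent
\emph{Step 2: embedding.}
By (F2), $S_t=W(T_t)$, where $T_t=\sum_{I_m\subset[1,t]}\tau_m$ and $ET_t=ES_t^2$. By (\ref{Crude}), $\|\tau_m\|_p\ll N^{6\rho}$ if $I_m\subset[1,N)$. Thus (F3) gives
\[
 E\sup_{t<N}|T_t-ET_t|\ll N^{1/p+6\rho}=N^{1-\rho}.
\]
For integers $k<N$ we have $\|M_k\|_2\ll N^{1/2}$, and $\|S_k-M_k\|_2\ll N^{1/2-10\lambda}$ by (\ref{DM}) and (\ref{Step1}). Hence
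\[
 |ET_k-V_k|=|ES_k^2-EM_k^2|\le\|S_k-M_k\|_2\,\|S_k+M_k\|_2\ll N^{1-10\lambda}.
\]
Together with (\ref{Phi}), the last two displays show that
\begin{equation}
\label{Step2}
 E\sup_{1\le t<N}|T_t-\phi(t)|\ll N^{1-10\lambda}.
\end{equation}
Now let
\[
 \Xi=\sup_{t\ge1}\Big\{\frac{|D_t-W(T_t)|}{t^{1/2-5\lambda}}+\frac{|T_t-\phi(t)|}{t^{1-5\lambda}}\Big\}.
\]
By (\ref{Step1}) and (\ref{Step2}), the supremum over $N/2\le t<N$ has expectation $\ll N^{-5\lambda}$. Summing over $N=2,4,8,\dots$ gives $E\Xi\ll1$.

\medskip\noindent
\emph{Step 3: replacing $T_t$ by $\phi(t)$.}
Let $H_q$ be the H\"older seminorm of order $1/2-\lambda$ of $W$ on $[0,2^q]$. By scaling, $H_q\stackrel d=2^{q\lambda}H_0$. So $H=\sum_{q\ge0}2^{-2q\lambda}H_q$ satisfies $\|H\|_4\ll1$ by (F4), and
\begin{equation}
\label{Hoelder}
 |W(x)-W(y)|\le H(2z)^{2\lambda}|x-y|^{1/2-\lambda},\qquad x,y\in[0,z],\quad z\ge1 .
\end{equation}
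For $t\ge1$ we have $|T_t-\phi(t)|\le\Xi t^{1-5\lambda}$ and $T_t+\phi(t)\ll(1+\Xi)t$. Since $\lambda\le1/10$, it follows that
\[
 |W(T_t)-W(\phi(t))|\ll H(1+\Xi)^{1/2+\lambda}\,t^{2\lambda+(1-5\lambda)(1/2-\lambda)}
 \le H(1+\Xi)^{3/4}\,t^{1/2-\lambda}.
\]
For $t<1$ we have $D_t=0$, and $|W(\phi(t))|\ll Ht^{1/2-\lambda}$ by (\ref{Phi}) and (\ref{Hoelder}). Altogether,
\begin{equation}
\label{Final}
 C_n:=\sup_{t>0}\frac{|D_t-W(\phi(t))|}{t^{1/2-\lambda}}\ll\Xi+H(1+\Xi)^{3/4},
\end{equation}
and H\"older's inequality gives $EC_n\ll E\Xi+\|H\|_4(1+E\Xi)^{3/4}\ll1$.

Put $B_n(t)=W(\alpha_n^2t)/\alpha_n$ if $\alpha_n>0$, and $B_n=W$ otherwise. In both cases $W(\phi(t))=\alpha_nB_n(t)$, which proves (\ref{SA}) and the assertions on $EC_n$. Inequality (\ref{SAb}) follows from (\ref{SA}) because $(k/n)n^{1/2-\lambda}\le k^{1/2-\lambda}$ for $k\le n$. Dividing (\ref{SA}) and (\ref{SAb}) by $\sqrt n$ gives (\ref{SAc}) and (\ref{SAd}).
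\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Let $K=\sup_nEC_n$, let $g_n$ be the quantile function of $C_n$, and let $U$ be uniform on $(0,1)$. Since $g_n(U)\stackrel d=C_n$, (F1) provides for each $n$ a copy of $(C_n,D_{n\cdot},B_n)$ whose first component is $g_n(U)$. By Markov's inequality, $g_n(U)\le K/(1-U)$ for all $n$. Take $C=K/(1-U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Clock}]
(i) The derivation of (\ref{Final}) and of $EC_n\ll1$ used $\phi$ only through (\ref{Phi}). That condition holds for $\phi(t)=V_t$ and $\lambda=\lambda_0$.

(ii) We recover the time scale from a discrete quadratic variation. Let $\mu=\min(\lambda,\lambda_0)$. For $k\ge1$ put $r=\lceil k^\mu\rceil$ and $k_j=\trunc{jk/r}$, and for a sequence $x=(x_i)_{i\ge0}$ define
\[
 Q_k(x)=\Big(\sum_{j=1}^r(x_{k_j}-x_{k_{j-1}})^2\Big)^{1/2}.
\]
Let $\phi(k)$ be either $\alpha_n^2k$ or $V_k$. By hypothesis in the first case and by (i) in the second, a version of $D$ satisfies $D_k-X_k=O(k^{1/2-\mu})$ almost surely, where $(X_k)$ has the law of $(W(\phi(k)))$ for a standard Brownian motion $W$. By the triangle inequality in $\R^r$,
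\[
 Q_k(D)-Q_k(X)=O(r^{1/2}k^{1/2-\mu})=O(k^{(1-\mu)/2})\qquad\text{a.s.}
\]
Now $Q_k(X)^2$ is a weighted sum of $r$ independent $\chi_1^2$ variables. The weights are $O(k/r)$ and add up to $\phi(k)$. Its central moment of order $2m$ is therefore $O((k^2/r)^m)$, and Markov's inequality gives
\[
 P\big(|Q_k(X)^2-\phi(k)|>k^{1-\mu/3}\big)=O(k^{-m\mu/3})
\]
for every $m\in\N$. Choose $m>3/\mu$. The Borel--Cantelli lemma and the preceding comparison yield $Q_k(D)^2=\phi(k)+O(k^{1-\mu/3})$ almost surely. This statement depends only on the law of $D$, so it holds for the original process with both choices of $\phi$. Subtracting gives $V_k-\alpha_n^2k=O(k^{1-\mu/3})$.
\end{proof}

\end{document}
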